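\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\rsd}{\ensuremath{\mathit{RSD}}}
\newcommand{\Sig}{\mathcal{S}}

\title{Simpler Parametrized Algorithms for\\ Random Serial Dictatorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aziz and Mestre gave two parametrized algorithms for the exact probabilities of \emph{random serial dictatorship} (\rsd): one for voting with weak preferences, and one for assignment with strict, possibly incomplete, preference lists and at least as many agents as houses. We derive both of their theorems from one elementary observation: the next agent to change the outcome is uniformly distributed over the agents who are able to change it. Each algorithm then consists of a single recurrence, and no permutations have to be counted. With unit-cost arithmetic, as in the original analysis, the proofs also improve the dependence on the number $m$ of alternatives from $m3^m2^{3^m}$ to $m6^m$, and on the number $m$ of houses from $m^{m^m}$ to $2^{O(m^2\log m)}$.
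\end{abstract}

\section{Introduction}

In voting, a group of agents must agree on one alternative. In assignment, they must share out a set of houses, at most one per agent. \emph{Random serial dictatorship} (\rsd) is a standard rule for both tasks \cite{AS98,BM01}. The agents are put in a uniformly random order and take one turn each. A voter discards all but her favourites among the remaining alternatives, and an applicant for a house takes the best acceptable house that is still free.

The rule is easy to run, but the probabilities it induces are hard to compute. Aziz, Brandt and Brill \cite{ABB13} proved \#P-completeness in both settings, and Saban and Sethuraman \cite{SS15} did so independently for assignment. Aziz and Mestre \cite{AM14} then showed that the computation is tractable when suitable parameters are small. Their dynamic programs count the permutations that lead to a given outcome. They must therefore count the ways of interleaving agents who no longer matter with agents who still do. Their voting algorithm also starts from a reduction to simplified instances. Their assignment algorithm maintains a vector of pointers into the preference lists, with a closure operation to repair it and a separate case for exhausted lists.

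\paragraph{Parametrized complexity.}
A problem is \emph{fixed-parameter tractable} (FPT) for a parameter $k$ if it can be solved in time $g(k)$ times a fixed polynomial in the input size, for some computable $g$. As in \cite{AM14}, where the tables hold numbers as large as $n!$ for $n$ agents, an arithmetic operation costs one unit of time. A remark at the end of Section~\ref{sec:assignment} shows that our computations can be done exactly with integers of polynomial length.

\paragraph{Contributions.}
We give short, self-contained proofs of both theorems of \cite{AM14}, with running times that are never worse. The idea is to watch \rsd\ only at the turns that change something. What one sees is a Markov chain in which a uniformly random \emph{active} agent moves at each step (Lemma~\ref{lem:active}). In voting, the state is just the set of remaining alternatives. In assignment, it is the set of free houses together with the number of housed agents of each type. Conditioning on the first step gives the recurrence, and counting states gives the running time. The reduction, the interleaving counts, the closure operation and the case of exhausted lists all disappear.

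Several ingredients come from earlier work. From \cite{AM14} we take the notion of a signature and two ideas for bounding the number of assignment states: at most $m$ agents are housed, and one position in each list describes the free houses. Flammini and Gilbert \cite{FG19} use the latter description for sequential allocation. Conditioning on the first agent is the usual recursive definition of \rsd\ (see, e.g., \cite{BBS16}), although that recursion remembers which agents are still waiting. Lemma~\ref{lem:active} is a form of the familiar fact that sampling with and without replacement agree when repeated moves have no effect, as used by Brown and Diaconis \cite{BD98} for random walks on hyperplane arrangements. Our contribution is to apply it to these two algorithms. The proofs below invoke no result from the papers just cited.

\section{Voting Setting}\label{sec:voting}

There are $n$ agents and a set $A$ of $m$ alternatives. The profile $R$ gives each agent a ranking of $A$, with ties allowed, and has size $|R|=nm$. Starting from $B=A$, the agents in uniformly random order each replace $B$ by the set of their most preferred members of $B$. The winner is drawn uniformly from the final set, and $\rsd(R)(a)$ is the probability that $a$ wins.

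\begin{example}
Write $\succ$ for strict preference and $\sim$ for indifference, and let
\[
1,2:\ a\sim b\succ c,\qquad 3:\ a\sim c\succ b,\qquad 4:\ b\succ a\succ c .
\]
If agent $3$ is first, then $a$ wins, and if agent $4$ is first, then $b$ wins. If $1$ or $2$ is first, then $B=\{a,b\}$. Neither of these two agents can change $B$ any more, so we need not remember which of them is still waiting. All that matters is whether $3$ precedes $4$. Thus $\rsd(R)(a)=\frac14+\frac24\cdot\frac12=\frac12$.
\end{example}

We state this reasoning in a form that also applies to assignment. Suppose that agents take one turn each, in uniformly random order, and that each turn updates a \emph{configuration} deterministically. Call an agent \emph{active} if giving her a turn now would change the configuration.

\begin{lemma}\label{lem:active}
Suppose that an agent who has had her turn is never active again. Condition on any initial segment of the order. If no agent is active, the configuration is final. Otherwise, the next change is made by a uniformly random active agent.
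\end{lemma}

\begin{proof}
All active agents are still waiting, and the waiting agents come in uniformly random order. Nothing changes until the first active agent arrives. By symmetry, each active agent is equally likely to be that one.
\end{proof}

Our recurrences are evaluated by ordinary memoization, whose cost we record once.

\begin{lemma}\label{lem:memo}
Consider an acyclic recurrence on at most $K$ states, each named by a word of length $O(m)$ over an alphabet of size $O(r)$. Suppose that each state refers to at most $r$ others, and that $O(mr)$ time suffices to list their names and combine their values. Then the recurrence can be evaluated in $O(Kmr)$ time.
\end{lemma}

\begin{proof}
Evaluate recursively, storing computed values in a trie with an array of children at each node. Each state is expanded once. It needs at most $r$ lookups of cost $O(m)$ and one insertion of cost $O(mr)$.
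\end{proof}

Fix $a\in A$. Following \cite{AM14}, the \emph{signature} of an agent is the pair $(C,D)$, where $C$ contains the alternatives she ties with $a$, including $a$ itself, and $D$ contains those she strictly prefers to $a$. Let $(C_s,D_s)$, $s\in\Sig$, be the distinct signatures that occur, and let $t_s$ be the number of agents with signature $s$. The next theorem contains Theorem~1 of \cite{AM14}, whose bound is $O(|R|+m|\Sig|2^{|\Sig|})$.

\begin{theorem}\label{thm:voting}
For every voting profile $R$ and every $a\in A$, the probability $\rsd(R)(a)$ can be computed in time
\[
O\bigl(|R|+m\,|\Sig|\,2^{\min(|\Sig|,\,m)}\bigr).
\]
\end{theorem}

\begin{proof}
Take the current set $B$ as the configuration. An agent is active exactly when she is not indifferent among all members of $B$. After her turn she is indifferent on $B$, and hence on all its subsets, so Lemma~\ref{lem:active} applies. In particular, the conditional probability that $a$ wins depends only on $B$. Call it $p(B)$; we want $p(A)$.

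Suppose that $a\in B$. The active agents are those with a signature in
\[
U=\{s\in\Sig : B\not\subseteq C_s\},
\]
and there are $w=\sum_{s\in U}t_s$ of them. A turn by an agent with signature $s$ eliminates $a$ if $B$ meets $D_s$, and otherwise replaces $B$ by $B\cap C_s$. Therefore
\begin{equation}\label{eq:voting}
p(B)=
\begin{cases}
1/|B| & \text{if } U=\emptyset,\\[4pt]
\displaystyle\sum_{s\in U:\ B\cap D_s=\emptyset}\frac{t_s}{w}\;p(B\cap C_s) & \text{otherwise.}
\end{cases}
\end{equation}

The set $B$ shrinks in every recursive call. Each set reached from $A$ is the intersection of $A$ with some of the $C_s$, so at most $2^{\min(|\Sig|,m)}$ sets are reached. Name them by their characteristic vectors and apply Lemma~\ref{lem:memo} with $r=|\Sig|$. The signatures are words of length $m$ over three letters, so radix sort finds $\Sig$ and the $t_s$ beforehand in $O(|R|)$ time.
\end{proof}

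Agents have the same \emph{type} if their preferences coincide. Alternatives have the same \emph{type} if all agents tie them.

\begin{corollary}\label{cor:agents}
With $T$ agent types, $\rsd(R)(a)$ can be computed in $O(|R|+mT2^T)$ time, and hence in $O(|R|+mn2^n)$ time.
\end{corollary}

\begin{proof}
We have $|\Sig|\le T\le n$.
\end{proof}

\begin{corollary}\label{cor:alternatives}
With $q$ alternative types, $\rsd(R)(a)$ can be computed in $O(|R|+q6^q)$ time, and hence in $O(|R|+m6^m)$ time.
\end{corollary}

\begin{proof}
Group the alternatives by which of the sets $C_s$ and $D_s$ they belong to. Radix sort does this in $O(m|\Sig|)=O(|R|)$ time and yields at most $q\le m$ groups. Every set in \eqref{eq:voting} is a union of groups, so we may work with the groups and their sizes. This replaces $m$ by $q$ in the cost of evaluating \eqref{eq:voting}. A signature places each group above, level with or below $a$, so $|\Sig|\le 3^q$.
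\end{proof}

\section{Assignment Setting}\label{sec:assignment}

There are now $n$ agents and a set $H$ of $m\le n$ houses. The profile $R$, again of size $|R|=nm$, gives each agent a strictly ordered list of the houses she finds acceptable. In uniformly random order, each agent takes the first free house on her list, if there is one. We write $\rsd(R)(i)(h)$ for the probability that agent $i$ obtains house $h$. Agents with the same list have the same \emph{type}. The types are $1,\dots,T$, and $d_j$ agents have type $j$.

\begin{example}
Let $H=\{a,b\}$. Agents $1$ and $2$ have the list $(a,b)$, agent $3$ has the list $(a)$, and agent $4$ has the list $(b)$. If $1$ or $2$ is first, then the other competes with $4$ for $b$, and the position of $3$ is irrelevant. If $3$ is first, then $1$, $2$ and $4$ compete for $b$. If $4$ is first, she takes $b$. So $b$ goes to one of $1$ and $2$ with probability $\frac24\cdot\frac12+\frac14\cdot\frac23=\frac5{12}$. By symmetry, $\rsd(R)(1)(b)=\frac5{24}$.
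\end{example}

The next theorem contains Theorem~2 of \cite{AM14}, whose bound is $O\bigl(|R|+\binom{m+T}{T}\,T\,m^{T+1}\bigr)$.

\begin{theorem}\label{thm:assignment}
For every assignment profile $R$, agent $i$ and house $h$, the probability $\rsd(R)(i)(h)$ can be computed in time
\[
O\Bigl(|R|+\binom{m+T-1}{T}\cdot mT\cdot\min(m^T,2^m)\Bigr).
\]
\end{theorem}

\begin{proof}
Let $j^*$ be the type of $i$. By symmetry, it suffices to find the probability that $h$ goes to some agent of type $j^*$, and to divide it by $d_{j^*}$.

Take the partial assignment as the configuration; an agent who already has a house does nothing if given another turn. An agent is active exactly when she has no house and some house on her list is free. This never holds after her turn, so Lemma~\ref{lem:active} applies.

Let $B$ be the set of free houses, with $h\in B$, and let $k=(k_1,\dots,k_T)$ count the housed agents of each type. If list $j$ meets $B$, let $b_j$ be its first house in $B$ and put $w_j=d_j-k_j$. Otherwise put $w_j=0$. Then $w_j$ is the number of active agents of type $j$. By Lemma~\ref{lem:active}, the next house is taken by type $j$ with probability $w_j/w$, where $w=\sum_j w_j$, and that house is $b_j$. These data depend only on $(B,k)$. Hence so does the conditional probability $f(B,k)$ that $h$ goes to type $j^*$, and
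\begin{equation}\label{eq:assignment}
f(B,k)=\sum_{j:\ w_j>0}\frac{w_j}{w}\cdot
\begin{cases}
f(B\setminus\{b_j\},\,k+e_j) & \text{if } b_j\ne h,\\
1 & \text{if } b_j=h \text{ and } j=j^*,\\
0 & \text{if } b_j=h \text{ and } j\ne j^*.
\end{cases}
\end{equation}
Here $e_j$ is the $j$th unit vector, and an empty sum is $0$. The answer is $f(H,0)/d_{j^*}$.

The set $B$ shrinks in every recursive call and always contains $h$. Thus $\sum_j k_j\le m-1$, which leaves at most $\binom{m+T-1}{T}$ vectors $k$. Once an agent has taken a house, her whole list up to and including that house is gone. So $H\setminus B$ is a union of $T$ prefixes, one from each list. These prefixes avoid $h$, so each has one of the lengths $0,\dots,m-1$. Hence at most $\min(m^T,2^m)$ sets $B$ occur.

Name a state by the characteristic vector of $B$, followed by the sorted word containing $k_j$ copies of each $j$. This name has length less than $2m$ over $\{0,\dots,T\}$. Scanning the $T$ lists gives all terms of \eqref{eq:assignment} in $O(mT)$ time, so Lemma~\ref{lem:memo} applies with $r=T$. Radix sort of the lists, padded to length $m$, finds the types and the $d_j$ beforehand in $O(m(n+m))=O(|R|)$ time.
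\end{proof}

\begin{corollary}\label{cor:houses}
The probability $\rsd(R)(i)(h)$ can be computed in $O(|R|)+2^{O(m^2\log m)}$ time. In particular, the problem is FPT for the number of houses.
\end{corollary}

\begin{proof}
Since $\binom{m+T-1}{T}=\binom{m+T-1}{m-1}\le (T+1)^{m-1}$, the second term in Theorem~\ref{thm:assignment} is at most $m2^m(T+1)^m$. There are at most $(m+1)^m$ padded lists, so $T\le(m+1)^m$.
\end{proof}

\begin{corollary}\label{cor:types}
The probability $\rsd(R)(i)(h)$ can be computed in $O(|R|+Tm^{2T+1})$ time, which is polynomial for every fixed number of agent types.
\end{corollary}

\begin{proof}
The coefficient $\binom{m+T-1}{T}$ counts a subset of $\{0,\dots,m-1\}^T$, so it is at most $m^T$.
\end{proof}

\begin{remark}
Both recurrences can be evaluated in integers. Put $c=|\bigcap_s C_s|$ in voting, where $\bigcap_s C_s$ is the only possible final set containing $a$, and put $c=1$ in assignment. Every value of $p$ or $f$ is an average of numbers in $\{0,1/c\}$, taken over the orders of at most $n$ waiting agents. After multiplication by $c\cdot n!$, it is therefore an integer between $0$ and $n!$. If each sum is formed before dividing by $w$, the division is exact.
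\end{remark}

\section{Conclusions}

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Setting & Parameter & Bound in \cite{AM14} & Bound here & Reference\\
\midrule
Voting & $n$ agents & $O(mn2^n)$ & same & Cor.~\ref{cor:agents}\\
Voting & $T$ agent types & $O(mT2^T)$ & same & Cor.~\ref{cor:agents}\\
Voting & $m$ alternatives & $O(m3^m2^{3^m})$ & $O(m6^m)$ & Cor.~\ref{cor:alternatives}\\
Voting & $q$ alternative types & $O(q3^q2^{3^q})$ & $O(q6^q)$ & Cor.~\ref{cor:alternatives}\\
\midrule
Assignment & $m$ houses & $O(m^{m^m})$ & $2^{O(m^2\log m)}$ & Cor.~\ref{cor:houses}\\
Assignment & $T$ agent types & $O(Tm^{2T+1})$ & same & Cor.~\ref{cor:types}\\
\bottomrule
\end{tabular}
\caption{Time to compute one \rsd\ probability with unit-cost arithmetic, omitting the additive term $O(|R|)$.}
\label{tab:summary}
\end{table}

Both theorems of Aziz and Mestre follow from ignoring the turns that change nothing. The state then no longer records who has had a turn, and this is also why the dependence on the number of alternatives drops from doubly to singly exponential. Table~\ref{tab:summary} compares the bounds. Our argument does not answer the question, raised in \cite{AM14}, of whether the assignment problem is FPT for the number of agent types alone.

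\end{document}
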